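# TIGHTNESS OF QUATERNION SEMIDEFINITE RELAXATION WITH OPTIMAL SIGNS AT EVERY LEVEL OF CENTERED NOISE ON HIGH-DEGREE EXPANDERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A measured rotation determines its unit quaternion only up to sign. The quaternion semidefinite relaxation (Q-SDP) of rotation synchronization therefore requires a choice of one sign per measurement. We ask how this choice affects tightness. On expander graphs whose average degree exceeds an absolute constant, we prove that Q-SDP with optimal signs is tight with high probability under independent centered noise of any strength, including pure noise. For identically distributed radial noise, we give an algorithm that finds tight, though not necessarily optimal, signs by solving polynomially many semidefinite programs. For Gaussian noise of level $\sigma$ on the complete graph, its output is consistent when $\sigma=o(n^{1/4})$, and no estimator is consistent otherwise. For arbitrary data on the complete graph, optimal signs give rank at most seven, and give tightness if some configuration has root-mean-square residual angle at most $67.9^\circ$. Finally, we analyze the usual spanning tree rule on large complete graphs with fixed radial noise. For trees of small degree, the relaxation is tight, yet its solution is no better than a random guess.

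***Index Terms***— Rotation synchronization, Quaternion sign ambiguity, Semidefinite relaxation, Tightness, Expander graphs

## 1. INTRODUCTION

Rotation synchronization asks for $n$ rotations that best explain noisy measurements of their pairwise ratios. In unit quaternions, the least-squares problem becomes a quadratic program over a product of spheres [1, 2], which Fredriksson and Olsson [3] treated by Lagrangian duality. Recently, Chen, Zhao, Cui, and So [4] studied its quaternion semidefinite relaxation. For measurements $q_iq_j^*+\sigma W_{ij}$ of all pairs with Gaussian $W_{ij}$, they showed that it is tight with high probability when $\sigma\le n^{1/4}/16$.

That model reveals the sign of each quaternion, whereas a measured rotation does not. In practice, signs are assigned beforehand by the spanning tree rule of Hartley et al. [2]. The experiments in [4] use this rule and report tightness in every instance. Giamou et al. [5] made a similar observation and remarked that they knew of no proof that the rule selects optimal signs.

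The tightness guarantees that we know of on such graphs fix the data matrix and bound the noise. For angular synchronization, Bandeira et al. [6] allowed noise of order $n^{1/4}$, and Zhong and Boumal [7] reached $\sqrt{n/\log n}$. Ling [8] treated orthogonal groups, and McRae and Boumal [9] treated general graphs. For the chordal cost on the complete graph, Eriksson et al. [10] proved strong duality when every residual angle is at most $42.9^\circ$. None of these results covers signs chosen from the data. This leads to our question: *if the signs are chosen well, is a bound on the noise needed at all?*

**Our Contributions.** On expanders of large degree with independent centered noise, it is not. The reason is that a uniformly random unit quaternion, after a sign change, has mean correlation $4/(3\pi)$ with any prescribed value. This constant takes the place of the signal-to-noise ratio.

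- Under these assumptions, optimal signs give a tight relaxation with high probability. The degree may stay bounded as $n\to\infty$, and a small constant fraction of the measurements may be adversarial. For i.i.d. radial noise, Algorithm 1 computes signs that are also tight (Theorem 4.5).
- In the Gaussian model of [4] with only the rotations observed, $n^{1/4}$ is the exact order of the threshold for consistent recovery, while tightness has no threshold (Corollary 4.6).
- For arbitrary data on the complete graph, optimal signs give rank at most seven. They give tightness under an explicit bound on the average residual (Theorem 4.7).
- On the complete graph with a fixed radial noise law, a data-independent spanning tree of maximum degree $n^{o(1)}$ yields a tight relaxation whose solution is asymptotically uninformative (Theorem 5.1).

The last result shows that a rank-one solution certifies optimality only for the chosen signs. We do not claim that optimal signs can be found efficiently. Our use of Grothendieck's inequality on sparse graphs follows Guédon and Vershynin [11]. The exponent $1/4$ has the same origin as in spiked matrix models with an even nonlinearity [12].

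## 2. PROBLEM FORMULATION

**Quaternions.** Let $\mathbb Q$ denote the quaternions, with inner product $\langle a,b\rangle=\operatorname{Re}(ab^*)$, and let $\mathbb U$ be the unit sphere. The rotation $R(a)\in SO(3)$ of $a\in\mathbb U$ satisfies $\|R(a)-R(b)\|_F^2=8(1-\langle a,b\rangle^2)$. For $z$ uniform on $\mathbb U$,
$$\mathbb E|\langle a,z\rangle|=\mu|a|,\qquad \mu:=\frac4{3\pi}. \tag{1}$$
The letter $C$ denotes absolute constants.

**Graphs.** Let $G$ be a connected simple graph with $n$ vertices, $m$ edges, degrees $d_i$, and average degree $d=2m/n$. We write $\operatorname{Av}_i$ for the vertex average with weights $d_i/2m$, and $\operatorname{Av}_{i\sim j}$ for the average over ordered adjacent pairs. Put
$$\|\varphi\|^2=\operatorname{Av}_i|\varphi_i|^2,\qquad (P\varphi)_i=d_i^{-1}\sum_{j\sim i}\varphi_j .$$
We call $G$ an *expander* if $\|P\varphi\|\le\|\varphi\|/8$ whenever $\operatorname{Av}_i\varphi_i=0$. Examples are the complete graphs $K_n$ with $n\ge9$ and, with high probability, random regular graphs of large fixed degree [13]. On an expander, every vector-valued $\varphi$ satisfies
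$$\operatorname{Av}_{i\sim j}|\varphi_i-\varphi_j|^2\ge\tfrac78\operatorname{Av}_i\operatorname{Av}_k|\varphi_i-\varphi_k|^2=\tfrac74\big(\|\varphi\|^2-|\operatorname{Av}_i\varphi_i|^2\big). \tag{2}$$

**Synchronization Problem.** Let $q\in\mathbb U^n$ be the ground truth. On each edge we observe only the pair $\pm c_{ij}$, where
$$c_{ij}=\pm q_i\xi_{ij}q_j^*,\qquad c_{ji}=c_{ij}^*, \tag{3}$$
and the noise variables $\xi_{ij}\in\mathbb U$, $i<j$, are independent. We may take their laws to be invariant under $\xi\mapsto-\xi$.

**Definition 2.1.** *A noise variable $\xi$ is centered if $\mathbb E|\langle\xi,z\rangle|\le\mathbb E|\langle\xi,1\rangle|$ for all $z\in\mathbb U$. It is radial if it has a density that is a nondecreasing function of $|\operatorname{Re}\xi|$.*

Centering says that the identity is a mean of the noise in the quaternion metric. It places no limit on the strength of the noise. Radial noise is centered by Lemma 4.2 below.

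Uniform noise is radial. So is the experimental noise of [4], with uniform axis and normal angle, because the wrapped normal density decreases on $[0,\pi]$ while the Haar density of the angle increases. By the *Gaussian model* we mean (3) with $c_{ij}$ the normalization of $\pm(q_iq_j^*+\sigma W_{ij})$, where $W_{ij}\sim\mathcal N(0,I_4/4)$. Its noise is radial too, having density proportional to
$$\int_0^\infty r^3e^{-2r^2/\sigma^2}\cosh(4r\operatorname{Re}\xi/\sigma^2)\,dr .$$

For a Hermitian matrix $X$, let $F(X)=\operatorname{Av}_{i\sim j}|\langle c_{ij},X_{ij}\rangle|$. Since $\min_\pm|c\mp z|^2=2-2|\langle c,z\rangle|$ for $c,z\in\mathbb U$, least-squares rotation averaging in the quaternion metric [2] is
$$\max_{x\in\mathbb U^n}F(xx^*). \tag{RA}$$
We measure the error by
$$\ell(x,q)=\operatorname{Av}_i\operatorname{Av}_k\big(1-\langle x_ix_k^*,q_iq_k^*\rangle^2\big)=\tfrac18\operatorname{Av}_i\operatorname{Av}_k\|R(q_i^*x_i)-R(q_k^*x_k)\|_F^2 .$$
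On $K_n$, a random guess has $\ell\to3/4$.

## 3. ALGORITHM

### 3.1. Lifts and Their Relaxations

A *lift* is a Hermitian matrix $S$ with $S_{ij}=\pm c_{ij}$ on edges and zeros elsewhere. It is *aligned* with $y\in\mathbb U^n$ if $\langle S_{ij},y_iy_j^*\rangle\ge0$ on every edge. Let $\mathcal X$ be the set of positive semidefinite quaternion matrices with unit diagonal. The relaxation of [4] for the lift $S$ is
$$\operatorname{val}(S)=\max_{X\in\mathcal X}f_S(X),\qquad f_S(X)=\operatorname{Av}_{i\sim j}\langle S_{ij},X_{ij}\rangle. \tag{Q-SDP}$$

We call $S$ *tight* if (Q-SDP) has a unique solution and this solution has rank one. A proper convex combination of distinct elements of $\mathcal X$ never has rank one, so it suffices that all solutions have rank one.

We call $S$ *optimal* if it maximizes $\operatorname{val}(S)$. Note that $F=\max_Sf_S$. Hence, if all optimal lifts are tight, then they are exactly the lifts aligned with global solutions of (RA), and their relaxations return those solutions.

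Write a solution as $X_{ij}=u_iu_j^*$ with unit quaternion row vectors $u_i$. Each $u_i$ maximizes a linear function on a sphere when the other rows are fixed. Therefore
$$d_i^{-1}\sum_{j\sim i}S_{ij}u_j=a_iu_i,\qquad a_i=d_i^{-1}\sum_{j\sim i}\langle S_{ij},X_{ij}\rangle\in[0,1]. \tag{4}$$

### 3.2. The Sign Correction Algorithm

For vertices $i,k$ and $z\in\mathbb U$, define
$$\Delta(i,k,z)=d_i^{-1}\sum_{j\sim i}|\langle c_{ij},zX_{kj}\rangle|-a_i .$$
We call $(S,X)$ *stable* if $X$ solves (Q-SDP) for $S$ and $\Delta(i,k,z)<1/24$ for all $i,k$ and all $z\in\{1,\mathbf i,\mathbf j,\mathbf k\}$. Algorithm 1 finds a stable pair, starting from the standard matrix relaxation [10]. Semidefinite programs are assumed to be solved exactly.

> **Algorithm 1** Sign correction.
>
> **Input:** The measurements $\pm c_{ij}$.
>
> 1. Maximize $\operatorname{Av}_{i\sim j}\operatorname{tr}(R(c_{ij})^\top Y_{ij})$ over real $3n\times3n$ matrices $Y\succeq0$ with diagonal blocks $Y_{ii}=I_3$.
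> 2. For each $k$, form $y\in\mathbb U^n$ with $R(y_i)$ a rotation nearest to $Y_{ik}$. Keep the candidate with the largest $F(yy^*)$, and align $S$ with it.
> 3. Compute a solution $X$ of (Q-SDP) for $S$.
> 4. If $\Delta(i,k,z)\ge1/24$ for some $i,k$ and $z\in\{1,\mathbf i,\mathbf j,\mathbf k\}$, change the signs at $i$ so that $\langle S_{ij},zX_{kj}\rangle\ge0$ for all $j\sim i$, and return to Step 3.
>
> **Output:** $(S,X)$.

**Theorem 3.1.** *For any data, Algorithm 1 executes Step 3 at most $24m+1$ times and returns a stable pair with $f_S(X)\ge F(yy^*)$. If $S$ is optimal and $X$ is any solution of its relaxation, then $\Delta(i,k,z)\le0$ for all $i,k$ and $z\in\mathbb U$, so $(S,X)$ is stable.*

*Proof.* Replace $u_i$ by $zu_k$ and change the signs as in Step 4. This increases the objective by $d_i\Delta(i,k,z)/m$. Both claims follow, since $0\le\operatorname{val}(S)\le1$. ∎

## 4. THEORETICAL ANALYSIS

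We first control $F$ uniformly, which handles all lifts at once, and derive an error bound. We then prove tightness.

### 4.1. Recovery Accuracy

Consider the matrices $(\alpha_i\omega_j^*)_{i,j}$, where $\alpha_i,\omega_j$ are quaternion row vectors of any common length and of norm at most one. They form a convex symmetric set. Let $\mathcal B\supseteq\mathcal X$ be the subset of Hermitian ones.

For centered noise, put $h_{ij}=\mathbb E|\operatorname{Re}\xi_{ij}|$ and $\bar h=\operatorname{Av}_{i\sim j}h_{ij}$. Averaging the centering inequality over $z$ and using (1) gives $\mu\le h_{ij}\le1$.

**Definition 4.1.** *The data are $\varepsilon$-typical if $F(qq^*)\ge\bar h-\varepsilon$ and*
$$F(Z)\le\operatorname{Av}_{i\sim j}h_{ij}|Z_{ij}|+\varepsilon\quad\text{for all }Z\in\mathcal B. \tag{5}$$

**Lemma 4.1.** *For independent centered noise, with probability at least $1-e^{-n}$ we have $\sup_{Z\in\mathcal B}|F(Z)-\mathbb EF(Z)|\le C/\sqrt d$. On this event, the data are $C/\sqrt d$-typical.*

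*Proof.* Let $\epsilon_{ij}$ be independent uniform signs, and let sums run over edges with $i<j$. Symmetrization and the contraction principle [14, Lemma 6.3 and Theorem 4.12] bound the expected supremum by
$$\frac4m\,\mathbb E\sup_{Z\in\mathcal B}\Big|\sum\epsilon_{ij}\langle c_{ij},Z_{ij}\rangle\Big| .$$
Grothendieck's inequality states that $|\sum A_{ij}\,\alpha_i\cdot\omega_j|\le2\max_{s,t\in\{\pm1\}^n}\sum A_{ij}s_it_j$ for real $A_{ij}$ and real vectors of norm at most one. Each of the four real coordinates of $Z_{ij}$ is such an inner product.

For each coordinate, we thus obtain a maximum of $4^n$ sub-Gaussian variables with variance proxy at most $m$. Its expectation is at most $C\sqrt{mn}$, so the expected supremum is at most $C/\sqrt d$. One measurement changes the supremum by at most $1/m$. By the bounded differences inequality, the supremum exceeds its mean by $1/\sqrt d$ with probability at most $e^{-n}$.

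Finally, centering gives $\mathbb E|\langle c_{ij},Z_{ij}\rangle|\le h_{ij}|Z_{ij}|$, with equality for $Z=qq^*$. ∎

For radial noise, put $H(z)=\mathbb E|\langle\xi,z\rangle|$ and $\beta=\frac13\mathbb E[4(\operatorname{Re}\xi)^2-1]\in[0,1)$. Invariance under conjugation gives $\mathbb ER(\xi)=\beta I_3$.

**Lemma 4.2.** *For radial noise and $z\in\mathbb U$,*
$$\tfrac12\beta|\operatorname{Im}z|^2\le H(1)-H(z)\le C\beta|\operatorname{Im}z| .$$

*Proof.* Let $A=|\langle\xi,1\rangle|$ and $B=|\langle\xi,z\rangle|$, and let $p(A)$ be the density. Integrals are over the uniform probability measure, under which $(A,B)$ is exchangeable. Since $p$ is nondecreasing and $A+B\le2$,
$$H(1)-H(z)=\tfrac12\int(A-B)(p(A)-p(B))\ge\tfrac14\int(A^2-B^2)(p(A)-p(B)).$$
The right side equals $\frac12\mathbb E(A^2-B^2)=\frac12\beta|\operatorname{Im}z|^2$.

In the other direction,
$$H(1)-H(z)=\int(A-B)(p(A)-1)\le\sqrt2\,|\operatorname{Im}z|\int|p(A)-1| .$$
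It remains to bound the last integral by $C\beta$. The law of $\xi$ is a mixture of uniform laws on the sets $\{A>t\}$, so it suffices to treat these. For such a law the integral is $2\int_{A\le t}1$, and the parameter $\beta_t$ increases with $t$. If $t\le1/3$, then
$$\beta_t\ge\tfrac13\int_{A\le t}(1-4A^2)\ge\tfrac5{27}\int_{A\le t}1 .$$
If $t>1/3$, then $\beta_t\ge\beta_{1/3}>0$. ∎

**Theorem 4.3.** *Let $G$ be an expander and let the noise be i.i.d. radial. With probability at least $1-2e^{-n}$, the data are $C/\sqrt d$-typical and the point $y$ of Step 2 satisfies $F(yy^*)\ge\bar h-Cd^{-1/4}$. On the same event, if $\beta>0$, every $x\in\mathbb U^n$ with $F(xx^*)\ge F(yy^*)$ satisfies*
$$\ell(x,q)\le C(\beta^2d)^{-1/4}.$$

*Proof.* Let $Q_i=R(q_i)$, so that $\mathbb ER(c_{ij})=\beta Q_iQ_j^\top$. Apply the argument of Lemma 4.1 to the nine entries of each block. With probability at least $1-e^{-n}$, the objective of Step 1 is then uniformly within $C/\sqrt d$ of its mean. We work on this event and that of Lemma 4.1.

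Write the maximizer as $Y_{ij}=Q_iV_iV_j^\top Q_j^\top$ with $V_iV_i^\top=I_3$. Comparison with the ground truth gives
$$\beta\operatorname{Av}_{i\sim j}\|V_i-V_j\|_F^2\le C/\sqrt d .$$
We have $\|Y_{ik}-Q_iQ_k^\top\|_F\le\|V_i-V_k\|_F$, and rounding at most doubles this error. By (2), some candidate $y'$ in Step 2, with index $k$, satisfies $\beta\operatorname{Av}_i\|R(y_i')-Q_iQ_k^\top\|_F^2\le C/\sqrt d$.

Thus $z_{ij}=q_i^*y_i'(y_j')^*q_j$ satisfies $\beta\operatorname{Av}_{i\sim j}|\operatorname{Im}z_{ij}|^2\le C/\sqrt d$. Lemmas 4.1 and 4.2 and the Cauchy–Schwarz inequality now give
$$F(yy^*)\ge\operatorname{Av}_{i\sim j}H(z_{ij})-Cd^{-1/2}\ge\bar h-C\big(\beta^{1/2}d^{-1/4}+d^{-1/2}\big).$$
If $F(xx^*)\ge F(yy^*)$, the same lemmas and (2) yield $\beta\,\ell(x,q)\le C(\beta^{1/2}d^{-1/4}+d^{-1/2})$. Since $\ell\le1$, the claim follows. ∎

### 4.2. Tightness at Every Noise Level

The main step is the following deterministic criterion. It uses the weights only through the bounds $\mu\le h_{ij}\le1$.

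**Theorem 4.4.** *There is an absolute constant $\varepsilon>0$ with the following property. If $G$ is an expander, the data are $\varepsilon$-typical, and $(S,X)$ is stable with $f_S(X)\ge\bar h-\varepsilon$, then $S$ is tight.*

*Proof.* Write $X_{ij}=u_iu_j^*$.

*Step 1: $X$ is close to rank one.* Since $f_S\le F$, inequality (5) gives $\operatorname{Av}_{i\sim j}h_{ij}(1-|X_{ij}|)\le2\varepsilon$. Hence $\operatorname{Av}_{i\sim j}(1-|X_{ij}|^2)\le4\varepsilon/\mu$.

Apply (2) to the projections $u_i^*u_i$, whose squared Frobenius distances are $2-2|X_{ij}|^2$. Their average $M=\operatorname{Av}_iu_i^*u_i$ then satisfies $\|M\|_F^2\ge1-11\varepsilon$. As $M\succeq0$ has trace one, its largest eigenvalue is at least $\|M\|_F^2$.

Diagonalize $M$ by a unitary change of coordinates, and write $u_i=(p_i,v_i)$, where $p_i\in\mathbb Q$ is the leading coordinate. Then
$$\nu^2:=\|v\|^2\le11\varepsilon,\qquad\operatorname{Av}_ip_i^*v_i=0. \tag{6}$$
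Suppose that $\nu>0$, and put $w=v/\nu$. We derive a contradiction.

*Step 2: $w$ is close to a bounded vector.* By (6), $\operatorname{Av}_kp_k^*X_{kj}=(1-\nu^2)p_j^*$. Therefore
$$\operatorname{Av}_k|X_{kj}|\ge(1-\nu^2)|p_j|\ge1-\nu^2-|v_j| .$$
For $c\in\mathbb U$ and $b\in\mathbb Q$, the sum of $|\langle c,zb\rangle|$ over $z\in\{1,\mathbf i,\mathbf j,\mathbf k\}$ is at least $|b|$. Averaging the stability inequalities over $z$ and $k$ thus gives, for small $\varepsilon$,
$$a_i\ge\tfrac14\big(1-\nu^2-(P|v|)_i\big)-\tfrac1{24}\ge\tfrac15-\tfrac14(P|v|)_i .$$
Also, (4) gives $a_i|v_i|\le(P|v|)_i$. Since $|v_i|\le1$, we obtain $\frac15|v_i|\le\frac54(P|v|)_i$. Hence $r=|w|$ satisfies $r\le7Pr$ and $\|r\|=1$.

It follows that $(r-7t)_+\le7P(r-t)_+$ for $t>0$. The support of $(r-t)_+$ has weight at most $t^{-2}$, so its mean is at most $t^{-1}\|(r-t)_+\|$. For $t\ge112$, expansion gives
$$\|(r-7t)_+\|\le7\big(t^{-1}+\tfrac18\big)\|(r-t)_+\|\le\tfrac{15}{16}\|(r-t)_+\| .$$
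By iteration, there is an absolute constant $L$ with $\|(r-L)_+\|\le0.01$. Shortening each $w_i$ to norm at most $L$ gives rows $g_i$ with
$$|g_i|\le L,\qquad\|g\|\le1,\qquad\|w-g\|\le0.01. \tag{7}$$

*Step 3: on $\mathcal B$, the lift acts like weighted noiseless data.* Let $Z\in\mathcal B$ and $0<t\le1$. Apply (5) to $(X+tZ)/2\in\mathcal B$ and use $|b|\le(1+|b|^2)/2$. This gives
$$f_S(X)+tf_S(Z)\le F(X+tZ)\le\bar h+t\operatorname{Av}_{i\sim j}h_{ij}\langle X_{ij},Z_{ij}\rangle+\tfrac12t^2+2\varepsilon .$$
Take $t=\sqrt{6\varepsilon}$ and apply this to both $Z$ and $-Z$. We find that $f_S(Z)$ is within $\sqrt{6\varepsilon}$ of $\operatorname{Av}_{i\sim j}h_{ij}\langle X_{ij},Z_{ij}\rangle$.

Choose $x_i\in\mathbb U$ with $p_i=|p_i|x_i$. Then $|u_i-(x_i,0)|\le\sqrt2|v_i|$, so
$$\operatorname{Av}_{i\sim j}|X_{ij}-x_ix_j^*|\le\sqrt{88\varepsilon}. \tag{8}$$
Consequently, for all $Z\in\mathcal B$,
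$$\big|f_S(Z)-\operatorname{Av}_{i\sim j}h_{ij}\langle x_ix_j^*,Z_{ij}\rangle\big|\le12\sqrt\varepsilon. \tag{9}$$

*Step 4: the contradiction.* Consider the quadratic form of the usual dual certificate [4, 6],
$$\Phi(\varphi)=\operatorname{Av}_ia_i|\varphi_i|^2-\operatorname{Av}_{i\sim j}\langle S_{ij},\varphi_i\varphi_j^*\rangle .$$
Its norm is at most two, and $\Phi(w)=0$ by (4). Thus (7) gives $\Phi(g)\le0.04$.

On the other hand, $\Phi(g)=f_S(Z)$ for
$$Z_{ij}=\tfrac12(|g_i|^2+|g_j|^2)X_{ij}-g_ig_j^* ,$$
and $Z/(2L^2)\in\mathcal B$ by convexity. From (9), (8), and (2),
$$\begin{aligned}\Phi(g)&\ge\tfrac12\operatorname{Av}_{i\sim j}h_{ij}|x_i^*g_i-x_j^*g_j|^2-34L^2\sqrt\varepsilon\\&\ge\tfrac78\mu\big(\|g\|^2-|\operatorname{Av}_ix_i^*g_i|^2\big)-34L^2\sqrt\varepsilon .\end{aligned}$$
Here $\|g\|\ge0.99$. Since $|x_i-p_i|\le|v_i|$, equations (6) and (7) give $|\operatorname{Av}_ix_i^*g_i|\le0.01+\nu$. For small absolute $\varepsilon$ we conclude that $\Phi(g)>0.3$, a contradiction. Hence $\nu=0$ and $X$ has rank one.

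*Step 5: uniqueness.* Let $X'$ be any solution. Stability consists of finitely many strict inequalities, so $(S,(1-t)X+tX')$ is stable for small $t>0$. This combination therefore has rank one, which forces $X'=X$. ∎

**Theorem 4.5.** *There are absolute constants $d_0,\eta>0$ such that the following hold on every expander with average degree $d\ge d_0$.*

*(i) Let the noise be independent and centered. With probability at least $1-e^{-n}$, every optimal lift is tight and its relaxation returns a global solution of (RA). On the same event, this remains true after any $\eta m$ measurements are replaced by arbitrary rotations.*

*(ii) Let the noise be i.i.d. radial. With probability at least $1-2e^{-n}$, Algorithm 1 returns a tight lift. If $\beta>0$, its solution $xx^*$ satisfies $\ell(x,q)\le C(\beta^2d)^{-1/4}$ on this event.*

*Proof.* Let $\varepsilon$ be as in Theorem 4.4, take $\eta=\varepsilon/2$, and take $d_0$ large. Replacing $\eta m$ measurements changes $F$ by at most $\eta$ on $\mathcal B$. Thus the data in (i) are $\varepsilon$-typical by Lemma 4.1. An optimal lift has $\operatorname{val}(S)\ge F(qq^*)\ge\bar h-\varepsilon$, so Theorems 3.1 and 4.4 apply.

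In (ii), Theorems 3.1 and 4.3 give a stable pair with $F(X)\ge f_S(X)\ge F(yy^*)\ge\bar h-\varepsilon$. Theorem 4.4 gives tightness, and Theorem 4.3 gives the error bound. ∎

The constants do not depend on the noise laws. We have not optimized them, and the resulting $d_0$ is very large.

**Corollary 4.6.** *Consider the Gaussian model on $K_n$ with any noise levels $\sigma=\sigma_n>0$.*

*(i) With probability tending to one, all optimal lifts and the lift returned by Algorithm 1 are tight.*

*(ii) If $\sigma=o(n^{1/4})$, the output of Algorithm 1 satisfies $\ell(x,q)\to0$ in probability.*

*(iii) If $\sigma\ge\kappa n^{1/4}$ for some $\kappa>0$ and $q$ is uniform on $\mathbb U^n$, every estimator $\hat x$ has $\mathbb E\ell(\hat x,q)\ge c(\kappa)>0$.*

*Proof.* Part (i) follows from Theorem 4.5. A noncentral chi-square law is a Poisson mixture of central ones. Thus $(\operatorname{Re}\xi)^2$ has the law $\mathrm{Beta}(N+\frac12,\frac32)$, where $N$ is Poisson with mean $2/\sigma^2$. Hence
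$$\beta=\mathbb E\frac N{N+2}\ge\tfrac13\big(1-e^{-2/\sigma^2}\big),$$
and (ii) follows.

For (iii), give the estimator the unnormalized pairs $\pm b_{ij}$, where $b_{ij}=q_iq_j^*+\sigma W_{ij}$. Fix $i\ne k$. Let $\mathbb P_0$ be the joint law of $q$ and the data when all measurements at $i$ are replaced by $\pm\sigma W_{ij}$. The likelihood ratio is
$$\frac{d\mathbb P}{d\mathbb P_0}=\prod_{j\ne i}e^{-2/\sigma^2}\cosh\big(4\langle b_{ij},q_iq_j^*\rangle/\sigma^2\big).$$
Its second moment under $\mathbb P_0$ is $\cosh(4/\sigma^2)^{n-1}\le e^{8/\kappa^4}$.

Under $\mathbb P_0$, the quaternion $q_i$ is independent of the data and $q_k$. So $\Lambda=1-\langle\hat x_i\hat x_k^*,q_iq_k^*\rangle^2$ has the law of $|\operatorname{Im}z|^2$ for uniform $z$. By Cauchy–Schwarz,
$$\mathbb P(\Lambda\le t)\le e^{4/\kappa^4}\,\mathbb P_0(\Lambda\le t)^{1/2}\le\tfrac12$$
for some $t=t(\kappa)>0$. Averaging over $i\neq k$ proves the claim. ∎

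### 4.3. Arbitrary Data on the Complete Graph

The next result has explicit constants and needs no noise model.

**Theorem 4.7.** *Let $G=K_n$ with $n\ge2$, let the measured rotations be arbitrary, and let $S$ be an optimal lift. Every solution of (Q-SDP) has rank at most seven. Moreover, $S$ is tight if some $x\in\mathbb U^n$ satisfies*
$$F(xx^*)>1-(\sqrt2-1)\mu=0.8242\ldots \tag{10}$$
*Condition (10) holds if the residual rotation angles of $x$ have root mean square at most $67.9^\circ$.*

*Proof.* Let $X=(u_iu_j^*)$ be a solution. Put $S'=S+I$ and $b_i=(1+(n-1)a_i)/n\in(0,1]$. By (4), $\sum_jS'_{ij}u_j=nb_iu_i$. So the Hermitian matrix with entries $S'_{ij}/(n\sqrt{b_ib_j})$ has eigenvalue one with multiplicity at least $\operatorname{rank}X$. Its squared Frobenius norm bounds this multiplicity, giving
$$\sqrt{\operatorname{rank}X}\le\frac1n\sum_i\frac1{b_i}.$$

Average $\Delta(i,k,z)\le0$ over uniform $z\in\mathbb U$. By (1),
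$$nb_i\ge1+\mu\sum_{j\ne i}|X_{kj}|\ge\mu\sum_j|X_{kj}|\ge\mu nb_k .$$
Thus all $b_i$ lie in $[\mu b,b]$, where $b=\max_kb_k\le1$. Their mean satisfies $\bar b\ge\operatorname{val}(S)\ge\mu$, since a uniformly random $x$ has $\mathbb EF(xx^*)=\mu$. Bounding $1/t$ by its chord on $[\mu b,b]$ and then maximizing over $b$ gives
$$\frac1n\sum_i\frac1{b_i}\le\frac{(1+\mu)b-\bar b}{\mu b^2}\le\frac{(1+\mu)^2}{4\mu\bar b}\le\frac{(1+\mu)^2}{4\mu^2}<2.82<\sqrt8 .$$

Under (10), $\bar b>(1+\mu)/2$, so the second expression increases with $b\in(0,1]$. It is then at most $(1+\mu-\bar b)/\mu<\sqrt2$, and every solution has rank one. Finally, a residual angle $\theta$ contributes $\cos(\theta/2)\ge1-\theta^2/8$ to $F$. ∎

In particular, if at most $17\%$ of the measurements are corrupted, in any positions, and the rest are exact, then every optimal lift is tight.

## 5. THE SPANNING TREE RULE

The rule of [2] solves $y_iy_j^*=c_{ij}$ along a spanning tree and aligns $S$ with $y$. We show that for trees of small degree, such as a path, the relaxation essentially returns $y$. The result does not cover shallow trees such as a star.

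**Theorem 5.1.** *Let $G=K_n$, and let the noise be i.i.d. with a radial law that does not depend on $n$. Apply the spanning tree rule to a tree of maximum degree $n^{o(1)}$, chosen independently of the data. With probability tending to one, the resulting lift is tight. Its solution $xx^*$ satisfies, in probability,*
$$\max_{i,j}|x_ix_j^*-y_iy_j^*|\to0\qquad\text{and}\qquad\ell(x,q)\to\tfrac34 .$$

*Proof.* All limits of random quantities below are in probability.

*Step 1: the tree errors equidistribute.* Put $e_i=q_i^*y_i$. Up to sign, $e_ie_j^*$ is the product of the noise variables along the tree path from $i$ to $j$. For a nontrivial irreducible unitary representation $\rho$ of $\mathbb U/\{\pm1\}$, conjugation invariance gives $\mathbb E\rho(\xi)=\beta_\rho I$. The density is positive near $1$, so $|\beta_\rho|<1$. By the degree bound,
$$\mathbb E\Big\|\frac1n\sum_i\rho(e_i)\Big\|_F^2=\frac{\dim\rho}{n^2}\sum_{i,j}\beta_\rho^{\operatorname{dist}(i,j)}\to0,$$
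where $\operatorname{dist}$ is distance in the tree. By the Peter–Weyl theorem, the empirical law of the classes $\pm e_i$ tends to the uniform law. In particular, $\ell(y,q)\to3/4$.

*Step 2: the limiting kernel.* Put $A_{ij}=y_i^*S_{ij}y_j$. Conditionally on the tree measurements, the entries on the other edges are independent with means $K(e_i,e_j)$, where
$$K(e,e')=\mathbb E\big[\operatorname{sgn}\langle e,\xi e'\rangle\,e^*\xi e'\big].$$
This kernel is continuous, Hermitian, and even in each argument. Under the isometry $\varphi(e)\mapsto e\varphi(e)$ of $L^2(\mathbb U;\mathbb Q)$, its integral operator becomes $\mathcal H\mathcal N$, with
$$\mathcal H\psi(e)=\int\operatorname{sgn}\langle e,e'\rangle\,\psi(e')\,de',\qquad\mathcal N\psi(e)=\mathbb E[\xi\psi(\xi^*e)].$$
Both operators preserve the spherical harmonics of each degree $k$, and $\mathcal N$ is a contraction. By the Funk–Hecke formula, $\mathcal H$ acts in degree $k$ by the scalar
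$$\frac2{\pi(k+1)}\int_0^\pi\operatorname{sgn}(\cos\theta)\sin((k+1)\theta)\sin\theta\,d\theta .$$
This is zero for even $k$ and has magnitude $4/(\pi k(k+2))$ for odd $k$. It equals $\mu$ for $k=1$ and has magnitude at most $\mu/5$ otherwise.

The degree-one space is the orthogonal sum of the four spaces $\{e\mapsto zeb:b\in\mathbb Q\}$ with $z\in\{1,\mathbf i,\mathbf j,\mathbf k\}$. On these, $\mathcal N$ acts by $1,\beta,\beta,\beta$. The first space corresponds to constant $\varphi$. Hence the kernel $K-\mu$ annihilates constants and has operator norm at most $\mu-\gamma$, where $\gamma=\mu(1-\max\{\beta,1/5\})>0$.

*Step 3: the finite matrix.* Let $\mathbf 1$ be the all-ones vector and $B=A-\mu\mathbf 1\mathbf 1^*$. We claim that
$$\|B\|_2\le(\mu-\gamma+o(1))n,\qquad\|B\mathbf 1\|_\infty=o(n). \tag{11}$$
These bounds hold for the matrix $(K(e_i,e_j)-\mu)$ by Steps 1 and 2, on approximating $K$ uniformly by step kernels. Its difference from $B$ has two parts. The part on the tree and the diagonal has $n^{o(1)}$ bounded entries per row. The remaining part $N$ has conditionally independent, centered, bounded entries above the diagonal. Thus $\mathbb E\operatorname{tr}N^4=O(n^3)$, and Hoeffding's inequality gives $\|N\mathbf 1\|_\infty=o(n)$. This proves (11).

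*Step 4: tightness.* Let $X$ be any solution, and write $y_i^*X_{ij}y_j=u_iu_j^*$. Let $\bar u$ be the mean row and $\tau^2=n^{-1}\sum_i|u_i-\bar u|^2=1-|\bar u|^2$. Comparison with $yy^*$ and (11) give
$$\mu-o(1)\le\mu(1-\tau^2)+(\mu-\gamma)\tau^2+o(1),$$
so $\tau=o(1)$. As $|B_{ij}|\le2$, we obtain $n^{-1}\sum_jA_{ij}u_j=\mu\bar u+o(1)$ uniformly in $i$. By (4), $a_i=\mu+o(1)$ and $u_i=\bar u+o(1)$ uniformly.

Let $D=(n-1)\operatorname{diag}(a_i)$. Then $D-B\succ0$ by (11), so the kernel of $D-A=(D-B)-\mu\mathbf 1\mathbf 1^*$ has quaternion dimension at most one. By (4), it contains every column of the matrix with rows $u_i$. The estimates are uniform over solutions, so all solutions have rank one. The uniform estimate for $u_i$ gives the first limit, and Step 1 then gives the second. ∎

## 6. CONCLUSION

We have shown that on expanders of sufficiently large degree, optimal signs make the quaternion relaxation tight under independent centered noise of any strength. For i.i.d. radial noise, tight signs can also be computed. Tightness and accuracy are then separate properties. In the Gaussian model on the complete graph, consistent recovery ends at order $n^{1/4}$ while tightness persists. Conversely, a spanning tree of small degree produces a tight relaxation with an uninformative solution at every fixed positive noise level.

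Theorem 4.7 leaves one question open: on the complete graph, is every optimal lift tight for all data?
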